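# TIGHT LOGARITHMIC BOUNDS FOR BIN PACKING WITH A FIXED COLOR CAPACITY AND FEW COLORS PER ITEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** In bin packing with a color constraint, an item is a set of colors, and the items in one bin may use at most $b$ colors together. We consider items with at most $r$ colors, where $r\ge2$ is fixed. We prove that the worst ratio of the optimum to the column generation bound is $(1+o(1))(r-1)\ln b$ as $b\to\infty$, even for regular instances. A greedy algorithm attains this ratio. For every $\eta>0$ and every sufficiently large fixed $b$, approximation within $(1-\eta)(r-1)\ln b$ is NP-hard. Enlarging the bins by a fixed factor reduces these lower bounds only by that factor. The proofs rest on a reduction which simulates any set covering instance with bounded set sizes and frequencies, up to an arbitrarily small relative error, by items with two colors. As a consequence, the approximation threshold of the SONET edge-partition problem with a large fixed number $c$ of edges per part is $(\frac12+o(1))\ln c$, unless $P=NP$.

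**Keywords:** Bin Packing, Column Generation, Integrality Gap, Approximability, Set Covering, Traffic Grooming.

**MSC:** 90C27, 68Q17, 05C70.

## 1. INTRODUCTION

For the classical bin packing problem, column generation gives a very accurate lower bound. Its additive error is at most logarithmic [10], although a recent preprint shows that this error is unbounded [12]. In the bin packing problem with a color constraint (BPC), items are sets of colors and the load of a bin is the size of their union. The problem arises in package printing [14], in job grouping on flexible machines [4], and in the placement of virtual machines [17].

Kochetov and Kondakov [11] designed a column generation matheuristic for it and found no integrality gap in the random instances that they solved completely. They asked how poor the bound can be, and proposed regular instances as candidates for difficult ones. They also showed that the BPC problem becomes the hitting set problem when a bin can hold all colors but one. From this they derived $(1-\varepsilon)\ln b$ inapproximability, with the capacity $b$ as part of the input.

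That equivalence easily gives large gaps as well, but it uses items with a growing number of colors. It says nothing about items with few colors, or about hardness for a fixed capacity. Here there are reasons to expect better behavior. Any $b$ colors form a feasible bin, so a reduction has no direct way to forbid unwanted patterns. Moreover, if the items are all $r$-subsets of a growing set of colors and $r,b$ are fixed, the column generation bound is asymptotically exact by Rödl's theorem [15].

With two colors per item, the task is to cover the edges of a graph by sets of $b$ vertices. Approximation algorithms for this case were studied by Goldschmidt, Hochbaum, Hurkens, and Yu [8]. A close relative is the SONET edge-partition problem [9], a basic case of traffic grooming in rings. For a fixed grooming factor $c$, traffic grooming in rings has a $(2+o(1))\ln c$-approximation [6] and is APX-hard [2]. For these graph problems with fixed capacity, we know of no earlier hardness factor that grows with the capacity.

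We determine both the integrality gap and the approximation threshold. For every fixed $r\ge2$ they are asymptotically $(r-1)\ln b$, the latter for large fixed $b$ and unless $P=NP$. The gap is reached on regular instances. Bins of capacity $\gamma b$, for a fixed integer $\gamma$, are asymptotically no more useful in the worst case than merging $\gamma$ ordinary bins. We also obtain the threshold $\frac12\ln c$ for the edge-partition problem.

The main step shows that one additional color per item is enough to enforce a prescribed list of bins. We glue many copies of a covering instance so that every bounded family of colors behaves as if the gluing followed a tree. For this we use the finite groups without short coset cycles constructed by Otto [13] in finite model theory, and reduce their size to a polynomial by hashing. Our covering instances adapt the construction of Feige [5], with constant parameters as in Trevisan [18]. Bounded set covering was embedded in vector bin packing, by a different method, by Sandeep [16].

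Section 2 contains the model and the upper bound. Section 3 constructs the groups, and Section 4 uses them in the reduction. The integrality gap is established in Section 5 and the hardness results in Section 6. Section 7 concludes.

## 2. MATHEMATICAL MODEL

We write $[n]=\{1,\dots,n\}$ and use the following notation:

- $I$ is the set of items and $J$ is the set of colors;
- $K_i\subseteq J$ is the nonempty color set of item $i$;
- $K(p)=\bigcup_{i\in p}K_i$ is the color set of $p\subseteq I$;
- $P_b=\{p\subseteq I: |K(p)|\le b\}$ is the set of patterns for capacity $b$.

The minimum number of bins is

$$OPT_b=\min\Big\{\sum_{p\in P_b}y_p\ :\ \sum_{p\ni i}y_p\ge1,\ i\in I,\quad y_p\in\{0,1\}\Big\}.$$

The column generation bound $LP_b$ is the value of the relaxation with $y_p\ge0$. An instance is *regular* if all items have the same number of colors and all colors occur in the same number of items.

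Let $Z_N$ be the minimum of $\sum_p|K(p)|$ over all partitions of $I$ into patterns from $P_N$. We will bound this quantity from below and use the inequality

$$OPT_B\ge Z_N/B\qquad\text{for } B\le N. \tag{1}$$

The *greedy algorithm* first merges identical items and then repeatedly opens a bin with as many unpacked items as possible. It is the FillBin heuristic of [11] with unit prices and exact pricing. For fixed $b$ it runs in polynomial time, since all sets of at most $b$ colors can be enumerated. The next bound is a small refinement of the standard analysis [3].

**Proposition 1.** *If every item has at most $r\le b$ colors, then the greedy algorithm uses at most $((r-1)\ln b+2r+2)\,LP_b$ bins.*

*Proof.* A pattern contains at most $b^r$ distinct items, so there are at most $b^rLP_b$ distinct items. Each step packs at least a $1/LP_b$ fraction of the remaining ones. Hence at most $b\,LP_b$ items remain after $\lceil(r-1)\ln b\cdot LP_b\rceil$ steps. Any $\lfloor b/r\rfloor\ge b/(2r)$ items fit together, so at most $2r\,LP_b+1$ further bins are opened. Finally, $LP_b\ge1$. □

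We also need a version in which the available bins are prescribed. A *list instance* consists of colors $J$, items $K_i$ $(i\in I)$, and listed sets $S_x\subseteq J$ $(x\in X)$, with repetitions allowed. A listed set covers the items that it contains. Let $\tau$ and $\tau^*$ be the minimum sizes of an integral and a fractional cover, or $\infty$ if there is no cover. Put

$$\tau^-=\min\{|C|+|D|\ :\ C\subseteq X,\ D\subseteq J,\ \text{each } K_i \text{ meets } D \text{ or lies in some } S_x,\ x\in C\}.$$

For a color $j$, let $\alpha(j)=\{x\in X: j\in S_x\}$. The instance is *$(s,d)$-bounded* if $|S_x|\le s$ for all $x$ and $|\alpha(j)|\le d$ for all $j$. A feasible set covering instance is a list instance with one color per item, and in this case $\tau^-=\tau$.

## 3. GROUPS WITHOUT SHORT COSET CYCLES

Fix integers $t\ge2$ and $N\ge3$. In a group with generators $e_a$, an *$\alpha$-coset* is a left coset of the subgroup generated by $\{e_a:a\in\alpha\}$. A *short cycle* is a cyclic sequence of cosets $U_1,\dots,U_n$, with $3\le n\le N$, such that for all $i$

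$$U_i\cap U_{i+1}\ne\emptyset,\qquad U_{i-1}\cap U_i\cap U_{i+1}=\emptyset .$$

The following construction is due to Otto [13] for generators of order two. We include a proof because we need order $t$ and the symmetry in (a).

**Lemma 2.** *To every finite set $A$ one can assign a finite group $G(A)$, generated by elements $e_a$ $(a\in A)$ of order $t$, such that:*

*(a) every injection $\varphi:A'\to A$ induces an embedding $G(A')\to G(A)$ with $e_a\mapsto e_{\varphi(a)}$;*

*(b) $G(\alpha)\cap G(\beta)=G(\alpha\cap\beta)$ in $G(A)$ for all $\alpha,\beta\subseteq A$;*

*(c) $G(A)$ has no short cycle of $\alpha_i$-cosets with all $\alpha_i\subsetneq A$.*

*Proof.* We use induction on $|A|$. Take the trivial group for $A=\emptyset$ and the cyclic group of order $t$ for $|A|=1$. Now let $|A|\ge2$.

A *chain over $A$* is given by proper subsets $\alpha_1,\dots,\alpha_n$ of $A$, where $1\le n\le N$, and elements $u_i,v_i\in G(\alpha_i)$. We require that

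$$u_iG(\alpha_{i-1}\cap\alpha_i)\ \cap\ v_iG(\alpha_i\cap\alpha_{i+1})=\emptyset\qquad(1<i<n). \tag{2}$$

Take disjoint copies $V_i$ of the groups $G(\alpha_i)$. For $i<n$ and $z\in G(\alpha_i\cap\alpha_{i+1})$, identify $v_iz\in V_i$ with $u_{i+1}z\in V_{i+1}$. By (2), each point belongs to one copy or to two consecutive copies.

Let $e_a$ act by right multiplication on every $V_i$ with $a\in\alpha_i$, and let it fix all other points. These rules agree on the overlaps and define a permutation whose $t$-th power is the identity. We define $G(A)$ as the group generated by these permutations, acting from the right on the disjoint union of all chains over $A$. It is finite.

(a) The definition is invariant under renaming the elements of $A$. So it suffices to show that for $\beta\subsetneq A$ the permutations $e_a$, $a\in\beta$, satisfy exactly the relations of $G(\beta)$. They satisfy no others, since $G(\beta)$ itself is a chain of length one. It remains to check that the relations of $G(\beta)$ hold on every chain. This is clear for $|\beta|\le1$, so let $|\beta|\ge2$.

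Fix a chain and put $\gamma_i=\beta\cap\alpha_i$. Call the $\gamma_i$-cosets of $V_i$ *pieces*. By (b) for $G(\alpha_i)$, a piece of $V_i$ which meets $V_{i+1}$ meets it in a single $(\gamma_i\cap\gamma_{i+1})$-coset. This coset lies in a single piece of $V_{i+1}$. The same holds with $i-1$ in place of $i+1$. Therefore every orbit of $\{e_a:a\in\beta\}$ is a sequence of pieces from consecutive copies. The pieces are glued along $(\gamma_i\cap\gamma_{i+1})$-cosets, and they inherit condition (2).

If $\gamma_i=\beta$ for one of these pieces, then that piece is invariant, so it is the whole orbit and carries the regular action of $G(\beta)$. Otherwise the orbit is isomorphic to a chain over $\beta$, on which $G(\beta)$ acts by its definition. In both cases the relations hold.

(b) We may assume $\alpha\ne A$. Let $z\in G(\alpha)\cap G(\beta)$ act on the chain of length one formed by $G(\alpha)$. As a word in the generators from $\alpha$, it sends the point $1$ to $z$. As a word in the generators from $\beta$, it sends $1$ into $G(\alpha\cap\beta)$. Thus $z\in G(\alpha\cap\beta)$.

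(c) Suppose that $U_1,\dots,U_n$ is such a cycle. Choose $g_i\in U_{i-1}\cap U_i$, with indices modulo $n$, and put $u_i=1$ and $v_i=g_i^{-1}g_{i+1}\in G(\alpha_i)$. After left multiplication by $g_i$, the two cosets in (2) lie in $U_{i-1}\cap U_i$ and $U_i\cap U_{i+1}$. So they are disjoint, and we have a chain. The product $v_1\cdots v_n$ sends $u_1\in V_1$ to $v_n\in V_n$. These points differ because $n\ge3$. But $v_1\cdots v_n=1$ in $G(A)$, a contradiction. □

We need one generator for each listed set, and $G(X)$ is far too large. We therefore use a perfect hash family, as in color-coding [1]. Call $\alpha\subseteq X$ *admissible* if $\alpha\subseteq\alpha(j)$ for some color $j$. The corresponding cosets are also called admissible.

**Lemma 3.** *Fix $s,d,t,N$. Given an $(s,d)$-bounded list instance, one can construct in polynomial time a group $\Gamma$ of polynomial size with generators $e_x$ $(x\in X)$ of order $t$. The subgroups $\Gamma_\alpha=\langle e_x:x\in\alpha\rangle$ satisfy:*

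*(a) $\Gamma_\alpha\cong G(\alpha)$ for admissible $\alpha$;*

*(b) $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$ for admissible $\alpha,\beta$;*

*(c) there is no short cycle of admissible cosets.*

*Proof.* Each listed set meets fewer than $sd$ others. Hence a greedy procedure finds a map $\chi:X\to[sd]$ which is injective on every admissible set.

A random map $\psi:X\to[(Nd)^2]$ is injective on a given set of at most $Nd$ elements with probability at least $1/2$. There are polynomially many such sets. By conditional expectations, we repeatedly find a map which is injective on at least half of the sets not yet served. This gives $O(\log|X|)$ maps which serve them all.

Put $A=[sd]\times[(Nd)^2]$, and let $\Phi$ be the resulting family of maps $\varphi=(\chi,\psi):X\to A$. Let $\Gamma$ be the subgroup of $G(A)^\Phi$ generated by the elements $e_x=(e_{\varphi(x)})_{\varphi\in\Phi}$. Since $G(A)$ is a fixed group, $\Gamma$ has polynomial size and can be enumerated.

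Every $\varphi\in\Phi$ is injective on an admissible set $\alpha$. By Lemma 2(a), a word in the generators from $\alpha$ is trivial in any given coordinate if and only if it is trivial in $G(\alpha)$. Thus each coordinate projection $\pi_\varphi$ maps $\Gamma_\alpha$ isomorphically onto $G(\varphi(\alpha))$. This proves (a).

For (b), choose $\varphi$ injective on $\alpha\cup\beta$. If $z\in\Gamma_\alpha\cap\Gamma_\beta$, then Lemma 2(b) gives $\pi_\varphi(z)\in G(\varphi(\alpha\cap\beta))=\pi_\varphi(\Gamma_{\alpha\cap\beta})$. Since $\pi_\varphi$ is injective on $\Gamma_\alpha$, we get $z\in\Gamma_{\alpha\cap\beta}$.

For (c), suppose that admissible $\alpha_i$-cosets $U_i$ form a short cycle. Choose $\varphi$ injective on $\bigcup_i\alpha_i$ and write $\pi=\pi_\varphi$. The sets $\pi(U_i\cap U_{i+1})\subseteq\pi(U_i)\cap\pi(U_{i+1})$ are both cosets of $G(\varphi(\alpha_i\cap\alpha_{i+1}))$, so they are equal. Also, $\pi$ is injective on $U_i$, so $\pi(U_{i-1}\cap U_i)$ and $\pi(U_i\cap U_{i+1})$ are disjoint. Hence the cosets $\pi(U_i)$ form a short cycle in $G(A)$. As $|\varphi(\alpha_i)|\le d<|A|$, this contradicts Lemma 2(c). □

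In a rooted tree, a subtree through a vertex either has its top there or uses the edge toward the root. The next lemma gives the same alternative for cosets.

**Lemma 4.** *Let $U_1,\dots,U_n$, $n\le N$, be cosets in $\Gamma$, not necessarily distinct, where $U_i$ is an $\alpha_i$-coset and $\alpha_i$ is admissible. There are points $f_i\in U_i$ such that for every $g\in\Gamma$ some $x\in X$ belongs to all the sets $\alpha_i$ with $g\in U_i$ and $f_i\ne g$.*

*Proof.* Three pairwise intersecting admissible cosets have a common point, since otherwise they form a short cycle. By Lemma 3(b), a nonempty intersection of two admissible cosets is an admissible coset. Replacing two cosets by their intersection and using induction, we see that every pairwise intersecting family of admissible cosets has a common point.

The intersection graph of $U_1,\dots,U_n$ is chordal, because an induced cycle of length at least four would be a short cycle. Hence we can number the cosets so that the earlier neighbors of each one form a clique [7]. Let $f_i$ be a point common to $U_i$ and all its earlier neighbors.

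Fix $g$ and consider the indices $i$ with $g\in U_i$ and $f_i\ne g$. If there are none, any $x$ will do. Otherwise, let $l$ be the largest. Each of these cosets meets $U_l$ in $g$, and therefore contains $f_l$. Thus $g^{-1}f_l\ne1$ lies in all the corresponding groups $\Gamma_{\alpha_i}$. By Lemma 3(b), the intersection of these sets $\alpha_i$ is nonempty. □

## 4. REDUCTION TO THE BPC PROBLEM

**Theorem 5.** *Fix $s,d$, $t\ge2$, and $N\ge t+s$. Given an $(s,d)$-bounded list instance, one can construct in polynomial time a positive multiple $M$ of $t$ and a BPC instance such that*

$$OPT_{t+s}\le\frac Mt\,\tau,\qquad LP_{t+s}\le\frac Mt\,\tau^*,\qquad Z_N\ge M\tau^-. \tag{3}$$

*If all the given items have $h$ colors, then all the new items have $h+1$ colors.*

*Proof.* Take $\Gamma$ from Lemma 3 and put $M=|\Gamma|$. This is a multiple of $t$ by Lagrange's theorem. The new instance has two kinds of colors:

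- a *copy color* $g$ for every $g\in\Gamma$;
- a *shared color* $(j,U)$ for every $j\in J$ and every $\alpha(j)$-coset $U$.

For all $g\in\Gamma$ and $i\in I$, we create an item $(g,i)$ with the color set

$$\{g\}\ \cup\ \{(j,\,g\Gamma_{\alpha(j)})\ :\ j\in K_i\}.$$

For $x\in X$ and a left coset $U$ of $\langle e_x\rangle$, consider the items $(g,i)$ with $g\in U$ and $K_i\subseteq S_x$. They use at most $t$ copy colors. If $j\in S_x$, then $e_x\in\Gamma_{\alpha(j)}$, so the coset $g\Gamma_{\alpha(j)}$ is the same for all $g\in U$. Hence these items use at most $s$ shared colors and form a pattern of capacity $t+s$. Given an integral or fractional cover, assign the weight of $S_x$ to each of the $M/t$ patterns arising from $x$. This proves the first two inequalities.

Now let $p$ be any pattern with at most $N$ colors. Apply Lemma 4 to its shared colors, regarding $(j,U)$ as the $\alpha(j)$-coset $U$. Each shared color receives a point of its coset. For a copy color $g\in K(p)$, let $x(p,g)$ be the element of $X$ given by the lemma. Let $D(p,g)$ be the set of all $j$ such that $(j,g\Gamma_{\alpha(j)})$ belongs to $K(p)$ and receives the point $g$. Each shared color is counted for at most one $g$, so

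$$\sum_{g\in K(p)\cap\Gamma}\big(1+|D(p,g)|\big)\le|K(p)|. \tag{4}$$

If $(g,i)\in p$ and $K_i$ does not meet $D(p,g)$, then $x(p,g)\in\alpha(j)$ for every $j\in K_i$. This means that $K_i\subseteq S_{x(p,g)}$.

Take any partition of the new items into such patterns and fix $g$. Over the parts $p$ with $g\in K(p)$, let $C$ be the set of the elements $x(p,g)$ and let $D$ be the union of the sets $D(p,g)$. The pair $(C,D)$ is feasible in the definition of $\tau^-$. Hence

$$\tau^-\le\sum_{p:\ g\in K(p)}\big(1+|D(p,g)|\big).$$

Summing over $g$ and using (4), we obtain $M\tau^-\le\sum_p|K(p)|$. □

In particular, items with two colors reproduce both the integral and the fractional optimum of any bounded set covering instance.

**Corollary 6.** *Fix $s,d$ and $b\ge s+2$. Given a feasible set covering instance with sets of size at most $s$ and every element in at most $d$ sets, one can construct in polynomial time an integer $M>0$ and a BPC instance with two colors per item such that*

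$$\frac{M\tau}{b}\le OPT_b\le\frac{M\tau}{b-s},\qquad \frac{M\tau^*}{b}\le LP_b\le\frac{M\tau^*}{b-s}.$$

*Proof.* Take $t=b-s$ and $N=b$. Since $\tau^-=\tau$, three of the inequalities follow from (1) and (3). For the lower bound on $LP_b$, replace each element of $D(p,g)$ by a listed set containing it. Give each of these sets, and $S_{x(p,g)}$, the weight $y_p$ from a fractional packing. Adding over $p$ yields a fractional cover for every $g$. By (4), these $M$ covers have total weight at most $b\sum_py_p$. □

## 5. COLUMN GENERATION BOUND

To obtain the factor $r-1$, we need a version of Feige's partition systems [5] in which the points are tuples of $h=r-1$ colors. Fix $h\ge1$ and $0<\varepsilon<1/2$. For a large integer $u$, put

$$q=\lceil 8h/\varepsilon\rceil,\quad k=q^h,\quad n_0=\lfloor(1-\varepsilon)kh\ln u\rfloor,\quad w=\lceil\ln^3u\rceil,\quad m=wu .$$

The *gadget* has the colors $[h]\times[m]$. It has an item $\{(1,v_1),\dots,(h,v_h)\}$ for each $v\in[m]^h$.

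**Lemma 7.** *Let $u$ be sufficiently large and let $L$ be an integer with $\ln^2u\le L\le u$. There are sets of colors $F(\lambda,z)$, called blocks, with labels $\lambda\in[L]$ and indices $z\in[q]^h$, such that:*

*(a) for each $\lambda$, every item lies in one of the $k$ blocks $F(\lambda,z)$;*

*(b) for any family of at most $n_0$ blocks with distinct labels, there are at least $w/4$ pairwise disjoint items, none of which lies in a block of the family;*

*(c) for $z_0=(1,\dots,1)$, every item lies in at least $(1-\varepsilon)L/k$ of the blocks $F(\lambda,z_0)$.*

*Proof.* Choose $\sigma(\lambda,i,v)\in[q]$ uniformly and independently for all $\lambda\in[L]$ and all colors $(i,v)$. Put

$$F(\lambda,z)=\{(i,v):\sigma(\lambda,i,v)=z_i\}.$$

Property (a) always holds. An item lies in a given block with probability $1/k$. By the Chernoff bound, (c) fails with probability at most $m^h e^{-\varepsilon^2L/(2k)}=o(1)$.

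For (b), fix $n\le n_0$ pairs $(\lambda,z)$ with distinct labels. Split $[m]$ into $w$ segments of length $u$. For one segment, let $Y$ count the items that have all coordinates in it and lie in none of the $n$ blocks. An item is uncovered with probability

$$\theta=(1-1/k)^n\ge e^{-n/(k-1)}\ge u^{-(1-\varepsilon^2)h},$$

since $k/(k-1)\le1+\varepsilon$. Thus $\mathbb EY=u^h\theta\ge u^{\varepsilon^2h}$.

Disjoint items behave independently. Two distinct items both lie in a given block with probability at most $1/(kq)$. Hence they are both uncovered with probability at most

$$\Big(1-\frac2k+\frac1{kq}\Big)^n\le\theta^2\Big(1+\frac4{kq}\Big)^n\le\theta^2u^{1/2}.$$

The segment has at most $hu^{2h-1}$ ordered pairs of intersecting items. Chebyshev's inequality gives

$$\Pr[Y=0]\le\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le u^{-\varepsilon^2h}+hu^{-1/2}\le\frac12 .$$

The segments are independent. By Hoeffding's inequality, the probability that fewer than $w/4$ of them contain an uncovered item is at most $e^{-w/8}$. Items from different segments are disjoint. There are at most $(Lk+1)^{n_0}=e^{O(\ln^2u)}$ families to consider, so (b) also fails with probability $o(1)$. □

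**Theorem 8.** *Let $r\ge2$ and $0<\eta<1$. For every sufficiently large $b$ and every $N\ge b$, there is a regular BPC instance with $r$ colors per item such that*

$$OPT_B\ \ge\ (1-\eta)\,\frac bB\,(r-1)\ln b\cdot LP_b\qquad\text{for all } b\le B\le N.$$

*Proof.* Apply Lemma 7 with $h=r-1$, $\varepsilon=\eta/6$, $u=\lfloor b^{1-\varepsilon}\rfloor$, and $L=\lceil\ln^2u\rceil$. List the blocks $F(\lambda,z_0)$, $\lambda\in[L]$. Add one-element sets, with repetitions, until every color belongs to exactly $d=L$ listed sets. The instance is $(s,d)$-bounded for $s=hm$, and $s\le\varepsilon b$ when $b$ is large.

By property (c), $\tau^*\le k/(1-\varepsilon)$. We claim that $\tau^->n_0$. Suppose that $(C,D)$ is feasible and $|C|+|D|\le n_0$. An added one-element set can be removed from $C$ if its color is put in $D$, so we may assume that $C$ consists of blocks. Property (b) gives at least $w/4>n_0$ disjoint items not covered by $C$. One of them avoids $D$, a contradiction. Therefore

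$$\tau^-/\tau^*\ge(1-\varepsilon)^2h\ln u. \tag{5}$$

Let $t$ be the largest multiple of $m$ not exceeding $b-s$, so $t\ge(1-2\varepsilon)b$. Let $H=|G([d])|$ for these $t$ and $N$. Then $m$ divides $t$, and $t$ divides $H$. Take $H/m$ disjoint copies of the list instance. This preserves (5), as both $\tau^-$ and $\tau^*$ are additive. Now apply Theorem 5.

Every copy color occurs in $(H/m)m^h$ items. By Lemma 3(a), every shared color $(j,U)$ occurs in $|U|m^{h-1}=Hm^{h-1}$ items. So the resulting instance is regular. Finally, (3) and (5) give, for large $b$,

$$\frac{Z_N}{LP_b}\ge\frac{t\,\tau^-}{\tau^*}\ge(1-2\varepsilon)(1-\varepsilon)^2\,bh\ln u\ge(1-\eta)\,bh\ln b .$$

The statement follows from (1). □

By Proposition 1 and the case $B=b$, the worst ratio $OPT_b/LP_b$ is $(1+o(1))(r-1)\ln b$ for every fixed $r\ge2$.

## 6. APPROXIMABILITY RESULTS

We use the $k$-prover system of Feige [5, Section 2.3] in the following form. There is a constant $\delta>0$ such that, for every fixed $k$ and every fixed power of two $\ell>k$, a Boolean formula can be transformed in polynomial time into a system with these properties.

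- There is a set $R$ of random strings. Each of the $k$ provers has its own set of $Q$ questions.
- Each string asks one question of each prover. Each question is asked by exactly $|R|/Q\le4^\ell$ strings and has at most $4^\ell$ answers.
- A string and an answer to one of its questions determine a label in $[2^\ell]$.
- If the formula is satisfiable, one can choose an answer to each question so that, for every string, all $k$ labels coincide.
- If the formula is unsatisfiable, then for every choice of answers, the fraction of strings for which some two provers have the same label is at most $k^22^{-\delta\ell}$.

**Theorem 9.** *Let $r\ge2$ and $0<\eta<1$. For every sufficiently large fixed $b$ and every fixed $N\ge b$, there is a polynomial time reduction from a Boolean formula to a positive integer $\kappa$ and a BPC instance with distinct items of $r$ colors each, such that:*

*(a) if the formula is satisfiable, then $OPT_b\le\kappa$;*

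*(b) if it is unsatisfiable, then $Z_N\ge(1-\eta)(r-1)\,b\ln b\cdot\kappa$.*

*Proof.* Put $h=r-1$, $\varepsilon=\eta/6$, and $u=\lfloor b^{1-\varepsilon}\rfloor$, and define $q,k,n_0,w,m$ as in Section 5. Let $\ell$ be the least power of two such that

$$\ell>k,\qquad 2^\ell\ge\ln^2u,\qquad k^22^{-\delta\ell}<\frac{\varepsilon}{2n_0^2}. \tag{6}$$

Then $L=2^\ell=(\ln u)^{O(1)}$, so Lemma 7 applies. The gadget and its blocks do not depend on the formula.

Index the provers by $z\in[q]^h$. For each string $\rho\in R$, take a separate gadget with colors $J_\rho$ and blocks $F_\rho(\lambda,z)$. For each question of prover $z$ and each answer to it, list the set $\bigcup_\rho F_\rho(\lambda_\rho,z)$. Here $\rho$ runs over the strings asking this question, and $\lambda_\rho$ is the label determined by $\rho$ and the answer. The instance is $(s,d)$-bounded for $s=4^\ell hm$ and $d=k4^\ell$. For large $b$ we have $s\le\varepsilon b$.

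If the formula is satisfiable, take the $kQ$ listed sets of the consistent answers. In every gadget they contain all $k$ blocks of one label. By Lemma 7(a), $\tau\le kQ$.

Let the formula be unsatisfiable. We show that

$$\tau^->(1-\varepsilon)^2kQh\ln u. \tag{7}$$

Suppose that a feasible pair $(C,D)$ has size at most the right-hand side. For a string $\rho$, count the answers in $C$ to the questions asked by $\rho$. The average count is $|C|/Q$. By Markov's inequality, the count is at most $n_0$ for at least an $\varepsilon$ fraction of the strings.

The average of $|D\cap J_\rho|$ is $|D|/|R|\le kh\ln u=o(w)$. So $|D\cap J_\rho|\ge w/4$ for at most an $\varepsilon/2$ fraction of the strings. Call $\rho$ *good* if its count is at most $n_0$ and $|D\cap J_\rho|<w/4$. At least an $\varepsilon/2$ fraction of the strings are good.

For a good string $\rho$, consider the distinct pairs $(\lambda,z)$ that $C$ contributes to its gadget. If their labels were all different, Lemma 7(b) would give an item that is not covered by $C$ and avoids $D$. Hence two different provers have answers in $C$ with the same label at $\rho$.

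For each question, choose independently and uniformly one of its answers in $C$, or an arbitrary answer if there is none. For every good string, two labels coincide with probability at least $1/n_0^2$. Thus some choice of answers achieves this for at least an $\varepsilon/(2n_0^2)$ fraction of the strings. By (6), this contradicts the last property of the prover system, and (7) follows.

Apply Theorem 5 with $t=b-s$ and put $\kappa=MkQ/t$. Statement (a) follows from (3). In the unsatisfiable case, (3) and (7) give

$$Z_N\ge(1-\varepsilon)^2\,t\,h\ln u\cdot\kappa\ge(1-\eta)\,hb\ln b\cdot\kappa$$

for large $b$. □

**Corollary 10.** *Let $r\ge2$ and $0<\eta<1$, let $b$ be a sufficiently large constant, and let $B\ge b$ be any constant. Unless $P=NP$, no polynomial time algorithm packs every instance with $r$ colors per item into fewer than*

$$(1-\eta)\,\frac bB\,(r-1)\ln b\cdot OPT_b$$

*bins of capacity $B$.*

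*Proof.* By (1), such an algorithm would distinguish the two cases of Theorem 9 with $N=B$. □

For $B=b$ this matches Proposition 1. For $B=\gamma b$ with an integer $\gamma$, it is matched asymptotically, up to rounding, by merging the greedy bins in groups of $\gamma$. In particular, to guarantee at most $OPT_b$ bins in polynomial time, capacity $(1+o(1))(r-1)\,b\ln b$ is sufficient and, unless $P=NP$, necessary.

In the SONET edge-partition problem [9], the edges of a simple graph must be split into parts of at most $c$ edges. The cost is the sum, over the parts, of the number of vertices that each part spans.

**Corollary 11.** *For fixed $c$, the edge-partition problem has a polynomial time $(1+\frac12\ln(2c))$-approximation. For every $\varepsilon>0$ and every sufficiently large fixed $c$, it is NP-hard to approximate within $(\frac12-\varepsilon)\ln c$.*

*Proof.* Let $n$ be the number of edges and $Z\le2n$ the optimal cost. Repeatedly take a set of at most $c$ remaining edges with the least ratio of vertices to edges. When $i$ edges remain, this ratio is at most $\min\{2,Z/i\}$. So the total cost is at most

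$$\int_0^n\min\{2,Z/x\}\,dx=Z\big(1+\ln(2n/Z)\big).$$

A part with $a\le c$ edges spans at least $\sqrt{2a}\ge a\sqrt{2/c}$ vertices. Hence $2n/Z\le\sqrt{2c}$, which proves the upper bound.

For the lower bound, we may assume $\varepsilon<1/2$. Apply Theorem 9 with $r=2$, $\eta=\varepsilon$, $b=\lfloor\sqrt c\rfloor$, and $N=2c$. Regard the colors as vertices and the items as edges. A bin of capacity $b$ contains at most $c$ edges, so a satisfiable formula gives cost at most $b\kappa$. A part with at most $c$ edges has at most $N$ vertices, so an unsatisfiable formula gives cost at least $Z_N\ge(1-\varepsilon)\ln b\cdot b\kappa$. For large $c$, we have $(1-\varepsilon)\ln b>(\frac12-\varepsilon)\ln c$. □

## 7. CONCLUSIONS

Two colors per item already let the BPC problem simulate bounded set covering with an arbitrarily small relative error. For every fixed $r\ge2$, the column generation bound can be smaller than the optimum by a factor of $(1+o(1))(r-1)\ln b$, even on regular instances, and this is the worst case. For large fixed $b$, the greedy algorithm has asymptotically the best guarantee possible in polynomial time, unless $P=NP$.

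The groups of Section 3 are enormous, and the degree of the polynomial in our reductions depends on $b$ and $N$. Our instances are therefore not practical benchmarks. We leave open whether the same gap occurs with a number of items polynomial in $b$, and what the exact gaps are for the small capacities used in printing applications.

## REFERENCES

[1] Alon, N., Yuster, R., and Zwick, U., "Color-coding", *Journal of the ACM*, 42 (4) (1995) 844–856.

[2] Amini, O., Pérennes, S., and Sau, I., "Hardness and approximation of traffic grooming", *Theoretical Computer Science*, 410 (2009) 3751–3760.

[3] Chvátal, V., "A greedy heuristic for the set-covering problem", *Mathematics of Operations Research*, 4 (3) (1979) 233–235.

[4] Crama, Y., and Oerlemans, A.G., "A column generation approach to job grouping for flexible manufacturing systems", *European Journal of Operational Research*, 78 (1) (1994) 58–80.

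[5] Feige, U., "A threshold of ln n for approximating set cover", *Journal of the ACM*, 45 (4) (1998) 634–652.

[6] Flammini, M., Moscardelli, L., Shalom, M., and Zaks, S., "Approximating the traffic grooming problem", *Journal of Discrete Algorithms*, 6 (3) (2008) 472–479.

[7] Fulkerson, D.R., and Gross, O.A., "Incidence matrices and interval graphs", *Pacific Journal of Mathematics*, 15 (3) (1965) 835–855.

[8] Goldschmidt, O., Hochbaum, D.S., Hurkens, C., and Yu, G., "Approximation algorithms for the k-clique covering problem", *SIAM Journal on Discrete Mathematics*, 9 (3) (1996) 492–509.

[9] Goldschmidt, O., Hochbaum, D.S., Levin, A., and Olinick, E.V., "The SONET edge-partition problem", *Networks*, 41 (1) (2003) 13–23.

[10] Hoberg, R., and Rothvoss, T., A logarithmic additive integrality gap for bin packing, *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*, 2017, 2616–2625.

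[11] Kochetov, Yu., and Kondakov, A., "A hybrid VNS matheuristic for a bin packing problem with a color constraint", *Yugoslav Journal of Operations Research*, 31 (3) (2021) 285–298.

[12] OpenAI, Additive hardness and unbounded configuration gaps in bin packing, preprint, github.com/openai/math, 2026.

[13] Otto, M., "Highly acyclic groups, hypergraph covers, and the guarded fragment", *Journal of the ACM*, 59 (1) (2012), Article 5.

[14] Peeters, M., and Degraeve, Z., "The co-printing problem: A packing problem with a color constraint", *Operations Research*, 52 (4) (2004) 623–638.

[15] Rödl, V., "On a packing and covering problem", *European Journal of Combinatorics*, 6 (1) (1985) 69–78.

[16] Sandeep, S., Almost optimal inapproximability of multidimensional packing problems, arXiv:2101.02854, 2021.

[17] Sindelar, M., Sitaraman, R.K., and Shenoy, P., Sharing-aware algorithms for virtual machine colocation, *Proceedings of the 23rd ACM Symposium on Parallelism in Algorithms and Architectures*, 2011, 367–378.

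[18] Trevisan, L., Non-approximability results for optimization problems on bounded degree instances, *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 2001, 453–461.
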